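\documentclass[aps,pre,twocolumn]{revtex4-1}
\usepackage{amsmath,amssymb}
\newcommand{\id}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}_1}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\Br}{\operatorname{Br}}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\lem}{\mu_{\mathrm{lem}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\par\vspace{.2cm}\noindent\textit{#1}}
\newcommand{\stat}[1]{\par\medskip\noindent\textbf{#1}}
\newcommand{\pf}{\par\smallskip\noindent\textit{Proof.} }
\newcommand{\done}{\hfill$\square$\par\medskip}

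\begin{document}
\title{Limits of universality for spectra of random Lindblad operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The rescaled eigenvalues of a typical purely dissipative Lindblad operator on $N$ levels fill a lemon-shaped region. We determine how rare every other spectral density is under the flat measure on Kossakowski matrices of fixed trace. Only three scales occur: the operators with density close to a given one occupy a volume fraction $e^{-\Theta(N^2)}$, $e^{-\Theta(N^3)}$ or $e^{-N^{4-o(1)}}$. We identify the densities at each scale and obtain exact rate functions, in variational form, at the first two. The lemon survives every change of the sampling with relative entropy $o(N^2)$, and this is optimal. Full rank and Marchenko--Pastur decay rates do not force it. They are compatible with a disc of any radius at least one, and with the lemon turned through a right angle.
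\end{abstract}

\maketitle

\noindent\textit{Introduction.}
An $N$-level quantum system in a memoryless environment obeys a master equation $\dot\rho=\cL(\rho)$ of Gorini--Kossakowski--Sudarshan--Lindblad form \cite{GKS,Lindblad}. If there is no Hamiltonian, the generator is
\begin{equation}\label{L}
\begin{gathered}
\cL_K(\rho)=\Phi_K(\rho)-\tfrac12\{R_K,\rho\},\\
\Phi_K(\rho)=\sum_{a,b=1}^nK_{ab}F_a\rho F_b,\quad
R_K=\sum_{a,b=1}^nK_{ab}F_bF_a .
\end{gathered}
\end{equation}
Here $n=N^2-1$, the $F_a$ form an orthonormal basis of the traceless Hermitian matrices, and the Kossakowski matrix $K$ is positive semi-definite. Its eigenvalues are the decay rates, and its eigenvectors give the jump operators.

Denisov, Laptyeva, Tarnowski, Chru\'sci\'nski and \.Zyczkowski \cite{DLTCZ} drew $K$ from the square complex Wishart ensemble, normalized to $\Tr K=N$. They found that the rescaled eigenvalues $\ell'=N(\ell+1)$ of $\cL_K$ fill a lemon, whose boundary they derived from the model
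\begin{equation}\label{model}
G_R-(C\otimes\id+\id\otimes C).
\end{equation}
In it $G_R$ is a real Ginibre matrix and $C$ has a semicircular spectrum on $[-1,1]$. On numerical evidence they proposed that every sampling of $K$ with this trace gives the same spectrum, unless it is pathological. Their example of a pathology is low rank.

The lemon has since been seen with few jump operators \cite{COOG,SRP}, its interior density has been computed \cite{TYL}, and its deformation by a Hamiltonian has been described \cite{HTDZ}; see Ref.~\cite{review} for a review. Other shapes appear when $K$ is given a structure, such as locality \cite{WPL}, suppressed coherences \cite{TYL} or detailed balance \cite{faces}. It is remarked in Ref.~\cite{faces} that atypical generators are exponentially rare. To our knowledge it has not been determined how rare they are, or which shapes are the first to appear.

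For the classical ensembles, large deviation principles answer such questions \cite{BAG,BAZ}. A macroscopic change in the spectrum of a real Ginibre matrix of order $N^2$ has probability exponentially small in $N^4$ \cite{BAZ}. The proof uses the explicit joint law of the eigenvalues. No such law is available for $\cL_K$, which is non-normal and has dependent entries. Recent progress on non-normal matrices without a joint law includes the typical density of matrix polynomials \cite{Han,CKMYZ} and deviations of the spectral radius for independent entries \cite{HanLD}.

In this Letter we classify all spectral densities of the operators (\ref{L}) by their probability. The speed $N^4$ turns out to be preceded by two slower ones, $N^2$ and $N^3$. The mechanism at speed $N^3$ is closest to that found by Bordenave and Caputo \cite{BC} for Hermitian Wigner matrices without Gaussian tails, where a few large entries add a free summand. Here a few large decay rates play that role.

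We first define the relevant families of densities and state the classification. We then give the matrix model behind it and the rate functions, and finally turn to general sampling procedures. All proofs are in the Supplemental Material.

\head{Families of spectral densities.}
The ensemble of Ref.~\cite{DLTCZ} is the normalized volume $\PP=\PP_N$ on the convex body $\cK_N=\{K\ge0,\ \Tr K=N\}$ \cite{ZS}. Let $M_K$ be the restriction of $N(\cL_K+1)$ to the traceless Hermitian matrices. It is a real matrix of order $n$, and it carries all the rescaled eigenvalues except the stationary one. Its eigenvalue distribution $\mu_K$ lies in the set $\cP$ of probability measures on $\mathbb C$ that are invariant under conjugation. We metrize weak convergence in $\cP$ by
\begin{equation*}
d(\mu,\mu')=\sum_{l\ge1}2^{-l}\Big|\int\varphi_l\,d\mu-\int\varphi_l\,d\mu'\Big|,
\end{equation*}
where the $\varphi_l$ are smooth, compactly supported and dense in the unit ball of $C_0(\mathbb C)$.

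Write $\Br(A)$ for the Brown measure of an operator $A$ \cite{Brown}; for a matrix it is the eigenvalue distribution. Let $\bc$ be a standard circular element, the limit of Ginibre matrices, free from $A$. Put
\begin{equation*}
\beta(A)=\Br(\bc+A),\quad
\Lambda(\nu)=\beta(-x\otimes\id-\id\otimes x),
\end{equation*}
where $x$ is self-adjoint with law $\nu$. The map $\Lambda$ extends by continuity to all $\nu$ with a finite first moment. The \emph{lemon law} $\lem$ is its value at the semicircle on $[-1,1]$. Define two closed subsets $\cS_2\subset\cS_3$ of $\cP$ by
\begin{equation}\label{families}
\begin{aligned}
\cS_2&=\text{closure of }\{\Lambda(\nu)\},\\
\cS_3&=\text{closure of }\{\beta(A):A\text{ a real square matrix}\}.
\end{aligned}
\end{equation}
Every measure in $\cS_2$ lives in the strip $|\operatorname{Im}z|\le1$. Every measure in $\cS_3$ has density at most $1/\pi$ \cite{Zhong,BYZ}.

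\head{Three scales.}
We measure the rarity of $\mu\in\cP$ by the volume fraction
\begin{equation*}
v_N(\mu,\eps)=\PP_N[\,d(\mu_K,\mu)<\eps\,].
\end{equation*}

\stat{Theorem 1.} \emph{Let $\mu\in\cP$, $\mu\ne\lem$. For every sufficiently small $\eps>0$ there are constants $a,b>0$, depending on $\mu$ and $\eps$, such that for all large $N$ the fraction $v_N=v_N(\mu,\eps)$ satisfies}
\begin{align*}
&e^{-bN^2}\le v_N\le e^{-aN^2}&&\text{if }\mu\in\cS_2,\\
&e^{-bN^3}\le v_N\le e^{-aN^3}&&\text{if }\mu\in\cS_3\setminus\cS_2,\\
&e^{-bN^4}\le v_N\le e^{-N^4/(\log N)^{23}}&&\text{if }\mu\notin\cS_3.
\end{align*}

Uniformly filled discs centered at zero already show all three cases. The disc of radius one belongs to the first, every larger disc to the second, and every smaller disc to the third. The lemon turned through a right angle, which is produced with a Hamiltonian in Ref.~\cite{HTDZ}, belongs to the second. Any density on the real axis belongs to the third.

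\head{Random matrix model.}
The upper bounds come from an extension of the model (\ref{model}) that remains valid on very rare events. Put
\begin{equation*}
C_K=\tfrac N2(R_K-\id),\qquad S_K=\big(NK-(\log N)^2\big)_+ ,
\end{equation*}
where the subscript denotes the positive part. The eigenvalues of $NK$ typically fill $[0,4]$, so $S_K$ records only the exceptionally large rates. Let $A_K$ be the compression of $\Phi_{S_K}-\{C_K,\cdot\}$ to the traceless Hermitian matrices.

\stat{Proposition.} \emph{For every $\eps>0$, all large $N$, and every real matrix $B$ of order $n$ with $\|B\|\le N$,}
\begin{equation}\label{prop}
\PP\big[d\big(\Br(M_K+B),\beta(A_K+B)\big)>\eps\big]\le e^{-N^4/(\log N)^{23}}.
\end{equation}

Thus the ordinary rates act as a free circular element, however $S_K$ and $C_K$ behave. The matrix $C_K$ has about $N^2$ parameters and can be changed at speed $N^2$. The term $\Phi_{S_K}$ has no counterpart in (\ref{model}) and becomes visible at speed $N^3$. The main difficulty in proving (\ref{prop}) is that a few exponentially small singular values can move all the eigenvalues of a non-normal matrix. At one spectral parameter this is not rare enough, so we bound small singular values at many parameters simultaneously.

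For the rate at speed $N^2$, let
\begin{equation*}
I_0(\nu)=2\!\int\! x^2d\nu-\!\iint\!\log|x-y|\,d\nu\,d\nu-\tfrac34-\log2
\end{equation*}
if $\nu$ has mean zero and finite variance, and $I_0(\nu)=\infty$ otherwise. Set
\begin{equation}\label{I}
I(\mu)=\inf\{I_0(\nu):\Lambda(\nu)=\mu\}.
\end{equation}

For the rate at speed $N^3$, call $\sigma=(m,S,C)$ a \emph{seed} if $m\ge2$, $S\ge0$ is a Kossakowski matrix on $m$ levels, and $C$ is Hermitian of order $m$. Its operator, which acts on matrices of order $m$, and its mean jump rate are
\begin{equation*}
A_\sigma=\Phi_S-\{C,\cdot\},\qquad\theta(\sigma)=\Tr S/m .
\end{equation*}
With $\inf\emptyset=\infty$, set
\begin{equation}\label{J}
\begin{gathered}
J_\eps(\mu)=\inf\{\theta(\sigma):d(\beta(A_\sigma),\mu)<\eps\},\\
J(\mu)=\lim_{\eps\to0}J_\eps(\mu).
\end{gathered}
\end{equation}

\stat{Theorem 2.} \emph{(a) Under $\PP_N$ the measures $\mu_K$ satisfy a large deviation principle in $\cP$ with speed $N^2$ and good rate function $I$, which vanishes only at $\lem$.}

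\emph{(b) For every $\mu\in\cP$,}
\begin{equation*}
\lim_{\eps\to0}\limsup_{N\to\infty}N^{-3}\log v_N(\mu,\eps)=-J(\mu),
\end{equation*}
\emph{and the same holds with $\liminf$. The function $J$ vanishes exactly on $\cS_2$.}
\medskip

So the cost of a shape at speed $N^3$ is the least jump rate that produces it. For example, take $m=3$, $C=0$, and the single jump operator $\sqrt t\,\mathrm{diag}(1,\omega,\omega^2)$ with $\omega=e^{2\pi i/3}$ and $t\ge4$. The density consists of three islands around $t$, $t\omega$ and $t\omega^2$, and it has $0<J\le t$. At speed $N^2$, the semicircle $\nu_\varrho$ of radius $\varrho\ne1$ gives
\begin{equation}\label{semi}
0<I(\Lambda(\nu_\varrho))\le\tfrac12(\varrho^2-1)-\log\varrho .
\end{equation}

\head{General sampling procedures.}
Let $\QQ_N$ be any probability measure on $\cK_N$, and let $D_N$ be its relative entropy with respect to $\PP_N$.

\stat{Corollary.} \emph{The following limits hold in $\QQ_N$-probability:}
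\begin{align*}
&\mu_K\to\lem&&\text{if }D_N=o(N^2),\\
&d(\mu_K,\cS_2)\to0&&\text{if }D_N=o(N^3),\\
&d(\mu_K,\cS_3)\to0&&\text{if }D_N=o(N^4/(\log N)^{23}).
\end{align*}
\emph{If $D_N=o(N^4)$, the eigenvalue distribution of $NK$ tends to the Marchenko--Pastur law.}

\emph{Conversely, let $\alpha_N\to\infty$ arbitrarily slowly. Every $\mu$ in $\cS_2$, $\cS_3$ or $\cP$ is the limit of $\mu_K$ for an ensemble with $D_N=O(\alpha_NN^2)$, $O(\alpha_NN^3)$ or $O(\alpha_NN^4)$, respectively. If $I(\mu)$ or $J(\mu)$ is finite, one can have $D_N/N^2\to I(\mu)$ or $D_N/N^3\to J(\mu)$, respectively. These ensembles have full rank and are invariant under changes of basis of the Hilbert space.}
\medskip

By (\ref{semi}), the hypothesis $D_N=o(N^2)$ cannot be weakened to $D_N\le\delta N^2$ for any $\delta>0$. Moreover, every density in $\cS_3$ occurs for an ensemble with the same trace, rank and limiting distribution of rates as the Wishart ensemble.

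\head{Conclusions.}
Measured by relative entropy from the flat measure, the universality of the lemon extends exactly up to the scale $N^2$. The form (\ref{model}), with $C$ left free, extends exactly up to $N^3$. The circular summand persists up to $N^{4-o(1)}$.

At the last scale our bounds differ by a power of $\log N$, and we have no rate function. The results concern the density, so they do not describe individual outliers. The Corollary gives no information on ensembles whose rates have a different limiting law. A Hamiltonian independent of $K$, with $\|H\|\le1/2$, can be included in (\ref{prop}) through $B$, but we have not computed the rate functions in that case.

\onecolumngrid
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\section*{Supplemental Material}

\subsection{Notation and Hermitization}

Throughout, $N$ is large and $L=\log N$. We write $\tr$ for the normalized trace, $\rk$ for the rank divided by the dimension, and $\|A\|_p=(\tr|A|^p)^{1/p}$. The operator norm is $\|\cdot\|$, and $\|\cdot\|_{\HS}$ is the unnormalized Hilbert--Schmidt norm. We use Gaussian concentration in the following form \cite{Ledoux}. A $1$-Lipschitz function of independent complex Gaussians of variance $1/p$ exceeds its mean, or its median, by $t$ with probability at most $e^{-pt^2}$.

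Let $\sH$ be the real space of Hermitian matrices of order $N$, let $\sH_0$ be its traceless part, and let $P$ project onto $\sH_0$. A Hermiticity-preserving map $A$ is a real matrix on $\sH$, and $A_\circ$ denotes its compression to $\sH_0$. We use (\ref{L}) for all Hermitian $K$. With $F_0=\id/\sqrt N$, the maps $\rho\mapsto F_a\rho F_b$, $0\le a,b\le n$, are orthonormal. So if the index $0$ is allowed, $K\mapsto\Phi_K$ is a Hilbert--Schmidt isometry from the Hermitian matrices of order $n+1$ onto all real matrices on $\sH$. We also have
\begin{equation}\label{basic}
M_K=(\Phi_{NK}-\{C_K,\cdot\})_\circ,\qquad
\Phi_\id(\rho)=(\Tr\rho)\id-\frac\rho N,\qquad R_\id=\frac nN\id,\qquad(\cL_\id)_\circ=-N .
\end{equation}
If $S\ge0$ has jump operators $V_a$, then $\Phi_S\cong\sum_aV_a\otimes\overline V_a$, and therefore
\begin{equation}\label{tracenorm}
\|\Phi_S\|_1\le\sum_a\|V_a\|_2^2=\Tr S/N .
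\end{equation}

For an element $A$ of a tracial von Neumann algebra put
\begin{equation*}
u_A(z,\eta)=\tfrac12\tr\log(|A-z|^2+\eta^2),\qquad
g(A,\eta)=\tr\frac{\eta}{A^\dagger A+\eta^2},\qquad
\hat g(A,\eta)=g(\bc+A,\eta).
\end{equation*}
By definition $2\pi\Br(A)=\Delta u_A(\cdot,0)$. Differentiation gives $\partial_\eta u_A=g(A-z,\eta)$ and
\begin{equation*}
\Delta u_A(z,T)=2T^2\tr\big[(|A-z|^2+T^2)^{-1}(|(A-z)^\dagger|^2+T^2)^{-1}\big]\in[0,2/T^2].
\end{equation*}
This yields a form of Girko's formula \cite{BCh} that is uniform in $A$. For smooth compactly supported $\varphi$,
\begin{equation}\label{girko}
\left|\int\varphi\,d\Br(A)+\frac1{2\pi}\int\Delta\varphi(z)\int_0^Tg(A-z,\eta)\,d\eta\,d^2z\right|\le\frac{\|\varphi\|_{L^1}}{\pi T^2}.
\end{equation}
Let $\mathbf A=\left(\begin{smallmatrix}0&A\\A^\dagger&0\end{smallmatrix}\right)$. Then $g(A,\eta)=\operatorname{Im}\tr(\mathbf A-i\eta)^{-1}$, and the resolvent identity gives
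\begin{equation}\label{pert}
|g(A+E,\eta)-g(A,\eta)|\le\min\{\eta^{-2}\|E\|_1,\ 2\eta^{-1}\rk E\}.
\end{equation}

We use three known facts about $\bc+A$ for bounded $A$ \cite{BCC,Zhong,BYZ}. First, $w=\eta+\hat g(A,\eta)$ is the unique positive solution of
\begin{equation}\label{dyson}
\eta/w+\tr(A^\dagger A+w^2)^{-1}=1 .
\end{equation}
In particular $\hat g(A,\eta)=g(A,w)\le1/w$, so $\hat g\le1$. Second, $\beta(A)$ has density at most $1/\pi$. Third, for self-adjoint $A$ the support of $\beta(A)$ is the closure of $\{z:\tr|A-z|^{-2}>1\}$, which lies in the strip $|\operatorname{Im}z|\le1$. The density bound and the confinement to the strip pass to weak limits, as stated after (\ref{families}).

\stat{Lemma 1.} \emph{For every $\eps>0$ there is $\delta>0$, independent of $A$ and of the algebra, such that $d(\beta(A),\beta(A+E+E'))<\eps$ whenever $\|E\|_1+\rk E'<\delta$.}

\pf Finitely many $\varphi_l$ determine $d$ to within $\eps/2$. For these take $T$ large in (\ref{girko}). Since $\hat g\le1$, the range $\eta<\eta_0$ contributes $O(\eta_0)$. On $[\eta_0,T]$ apply (\ref{pert}).\done

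The measure $\beta(A)$ is unchanged by unitary conjugation and by $A\mapsto A\otimes\id$. Hence Lemma 1 also covers deleting or appending a small fraction of the rows and columns, and in particular $A\mapsto A_\circ$. It also shows that $\Lambda$ is uniformly continuous for the Wasserstein distance $\cW$. The inequality $\int|z|\,d\beta(A)\le\|\bc+A\|_1$ \cite{Brown} gives tightness, so $\Lambda$ extends to a $\cW$-continuous map into $\cP$. If $C$ is a Hermitian matrix with eigenvalue distribution $\nu$, then $\beta(-\{C,\cdot\})=\Lambda(\nu)$.

\subsection{Large and ordinary decay rates}

Let $G$ be a complex Ginibre matrix of order $n$ with entry variance $1/n$. Put $W=GG^\dagger$ and $\chi=N^2/\Tr W$, so that $NK=\chi W$. Since $n\Tr W$ is a sum of $n^2$ independent standard exponential variables,
\begin{equation}\label{chi}
\PP\big[\,|\chi-1|>L^{-11}\big]\le e^{-\Omega(n^2/L^{22})}.
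\end{equation}

\stat{Lemma 2.} \emph{The rank of $S_K$ exceeds $r_0=\lceil n/L^{22}\rceil$ with probability at most $e^{-\Omega(n^2/L^{22})}$. For fixed $t>0$,}
\begin{equation*}
\PP[\Tr S_K\ge tN]\le e^{-(t-o(1))N^3}.
\end{equation*}

\pf Let $f(G)$ be the Hilbert--Schmidt distance from $G$ to $\{\|G\|\le3\}$. It is $1$-Lipschitz with median zero, so $\PP[f^2\ge y]\le e^{-ny}$. In terms of the singular values $\sigma_i$ of $G$, $f^2=\sum_i(\sigma_i-3)_+^2$. Suppose $|\chi-1|\le L^{-11}$. If $\chi\sigma_i^2>L^2$, then $\sigma_i\ge L/2$, and so $\chi\sigma_i^2\le(1+O(1/L))(\sigma_i-3)^2$. Thus the rank of $S_K$ is at most $f^2$, and $\Tr S_K\le(1+O(1/L))f^2$.\done

The ordinary rates are described by $Z=(\Phi_{\min(W,L^2)})_\circ$. The singular values of a reshuffled Wishart matrix were studied in Ref.~\cite{AN}. We need a comparison that is uniform in an added matrix, and obtain it by Lindeberg replacement \cite{Chatterjee}.

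\stat{Lemma 3.} \emph{For every deterministic complex matrix $A$ of order $n$ and every $\eta\in[L^{-4},L^{1/2}]$,}
\begin{equation*}
|\EE g(Z+A,\eta)-\hat g(A,\eta)|\le L^{O(1)}/N,
\end{equation*}
\emph{with an absolute implied constant.}

\pf Let $x_a$ be the columns of $G$, and put $\xi_a=(\Phi_{x_ax_a^\dagger-\id/n})_\circ$. These matrices are independent and centered. Unless $\|G\|>L$, which has probability at most $e^{-n}$, we have $Z=\sum_a\xi_a-1/N$.

The map $\Phi_{x_ax_a^\dagger}$ is $\rho\mapsto Y_a\rho Y_a^\dagger$ with $Y_a=\sum_b(x_a)_bF_b$. This $Y_a$ is the traceless part of a Ginibre matrix of order $N$ with entry variance $1/n$. Hence $\EE\|Y_a\|^6=O(N^{-3})$ and $\EE\|\xi_a\|^3=O(N^{-3})$.

For Hermitian $X$ the variance of $x_a^\dagger Xx_a$ is $n^{-2}\Tr X^2$. So $\xi_a$ has the covariance of $n^{-1/2}(\Phi_\Gamma)_\circ$, where $\Gamma$ is an isotropic Gaussian Hermitian matrix of order $n$ with variance $1/n$ in each direction. Border $\Gamma$ with an independent zeroth row and column to get an isotropic $\tilde\Gamma$ of order $n+1$. By the isometry above, $G_R=(\Phi_{\tilde\Gamma})_\circ$ is a real Ginibre matrix with entry variance $1/n$. Moreover
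\begin{equation*}
(\Phi_\Gamma)_\circ=\EE[G_R\mid\Gamma],\qquad\EE\|G_R-(\Phi_\Gamma)_\circ\|_{\HS}^2\le3 .
\end{equation*}
Jensen's inequality gives $\EE\|n^{-1/2}(\Phi_\Gamma)_\circ\|^3=O(N^{-3})$.

The third derivative of $t\mapsto g(X+t\xi,\eta)$ is at most $6\eta^{-4}\|\xi\|^3$ for any $X$. Replace the $\xi_a$ one at a time by independent copies of $n^{-1/2}(\Phi_\Gamma)_\circ$. The expected Taylor terms of order at most two agree, so $\EE g$ changes by $O(nN^{-3}\eta^{-4})$ in total. With (\ref{pert}) this gives
\begin{equation*}
|\EE g(Z+A,\eta)-\EE g(G_R+A,\eta)|\le L^{O(1)}/N .
\end{equation*}

Now write $g=g(G_R+A,\eta)$ and $\mathcal R=(\mathbf A+\mathbf G_R-i\eta)^{-1}$. Both diagonal blocks of $\mathcal R$ have normalized trace $ig$. Gaussian integration by parts gives
\begin{equation*}
\EE\,\mathbf G_R\mathcal R=-\EE\begin{pmatrix}ig&\mathcal R_{21}^T/n\\\mathcal R_{12}^T/n&ig\end{pmatrix}\mathcal R .
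\end{equation*}
By (\ref{pert}) and the Poincar\'e inequality, the variance of $g$ is at most $\eta^{-4}n^{-2}$. With $w'=\eta+\EE g$ we obtain $\|(\mathbf A-iw')\EE\mathcal R-\id\|\le L^{O(1)}/n$. Multiply by $(\mathbf A-iw')^{-1}$ and take the trace. It follows that $w'$ solves (\ref{dyson}) up to an error $L^{O(1)}/n$. Both terms on the left of (\ref{dyson}) decrease in $w$, so $|\eta/w-\eta/w'|\le L^{O(1)}/n$. As $w,w'\le\eta+1/\eta$, we get $|w-w'|\le L^{O(1)}/n$.\done

\stat{Lemma 4.} \emph{Fix $B$ as in the Proposition. Outside an event of probability $e^{-\Omega(n^2/L^{22})}$,}
\begin{equation}\label{uniform}
|g(M_K+B-z,\eta)-\hat g(A_K+B-z,\eta)|=O(1/L)\qquad\text{for all }|z|\le N,\ \ L^{-4}\le\eta\le L^{1/2}.
\end{equation}

\pf We have $\min(W,L^2)=G_LG_L^\dagger$, where $G_L$ is the metric projection of $G$ onto the convex set $\{\|G\|\le L\}$. So $G\mapsto Z$ is $2L$-Lipschitz. By (\ref{pert}), $G\mapsto g(Z+A,\eta)$ is $2L^9n^{-1/2}$-Lipschitz. Concentration and Lemma 3 give, for each fixed $A$ and $\eta$,
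\begin{equation*}
\PP\big[\,|g(Z+A,\eta)-\hat g(A,\eta)|>2/L\big]\le2e^{-n^2/(4L^{20})}.
\end{equation*}
Apply this to $A=(\Phi_{XX^\dagger}-\{C,\cdot\})_\circ+B-z$. Here $X$ is of size $n\times r_0$ with $\|X\|_{\HS}\le N$, and $C$ is Hermitian with $\|C\|\le N^2$. Together with $z$ and $\eta$ there are $O(nr_0)$ real parameters. Their ranges, and the Lipschitz constants of $g$ and $\hat g$ in them, are polynomial in $N$. A net of size $e^{O(nr_0L)}=e^{O(n^2/L^{21})}$ therefore gives the bound $3/L$ for all these $A$ and $\eta$ at once, with failure probability $e^{-\Omega(n^2/L^{20})}$.

Outside the rank event of Lemma 2, $A_K+B-z$ is one of these matrices. Outside the event (\ref{chi}),
\begin{equation*}
\|M_K-A_K-Z\|_2\le\|\min(\chi W,L^2)-\min(W,L^2)\|\le2L^{-9}.
\end{equation*}
By (\ref{pert}) this difference changes $g$ by at most $2/L$.\done

\subsection{Admissible perturbations}

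The matrices $M_K$ lie in a proper affine subspace, because the trace of $K$ is fixed and there is no Hamiltonian. We show that enough directions remain. For $H\in\sH_0$ let $\ad_H=i[H,\cdot]$. It is real and antisymmetric on $\sH_0$, it annihilates $\id$, and $\|\ad_H\|_{\HS}^2=2N\Tr H^2$. Let $\cE$ be the span of all $\ad_H$ and the identity map of $\sH_0$.

\stat{Lemma 5.} \emph{If a real matrix $E$ on $\sH_0$ is orthogonal to all $\ad_H$, then $EP=\cL_S$ for a Hermitian $S$ with $\|S\|_{\HS}\le\|E\|_{\HS}$. If $E\perp\cE$, then also $\Tr S=0$.}

\pf This is the decomposition of Ref.~\cite{GKS}. Write $EP=\Phi_{\tilde S}$ with $\tilde S$ of order $n+1$, and let $S$ be its block with nonzero indices. The other terms have the form $\ad_H+\{C,\cdot\}$. Since the range of $EP$ is traceless, $C=-R_S/2$. The map $\Phi_S$ is orthogonal to $\ad_H$ because the $F_a$ are traceless, and $\{C,\cdot\}$ is orthogonal to $\ad_H$ because it is symmetric. Hence $\ad_H=0$. Finally, $\Tr E=\Tr\cL_S=-N\Tr S$.\done

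\stat{Lemma 6.} \emph{Let $Q$ be an orthogonal projection on $\sH_0$ of rank $r\le n/10$. There is a space of real matrices $E$, of codimension at most $3r/4$, such that each $E$ in it admits $E'\perp\cE$ with $E'Q=EQ$ and $\|E'\|_{\HS}\le5\|E\|_{\HS}$.}

\pf Diagonalize the quadratic form $X\mapsto\|XQ\|_{\HS}^2$ on $\cE$. Let $X_l$ be an orthonormal eigenbasis, with eigenvalues $q_l\in[0,1]$. Call $l$ bad if $q_l>9/10$. We have $\langle X_{l'},X_l(1-Q)\rangle=(1-q_l)\delta_{ll'}$. So if $E$ is orthogonal to the bad $X_l$, the matrix
\begin{equation*}
E'=E-\sum_{l\text{ not bad}}\frac{\langle X_l,E\rangle}{1-q_l}\,X_l(1-Q)
\end{equation*}
has the required properties. It remains to bound the number $b$ of bad indices.

Since $\Tr(\ad_HQ)=0$, we may take the normalized identity as one of the $X_l$. Its eigenvalue is $r/n$, so it is not bad. The bad eigenvectors are thus $\ad_{H_l}/\sqrt{2N}$ with $H_1,\dots,H_b$ orthonormal in $\sH_0$. Put $\Theta=\sum_lH_l^2$ and
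\begin{equation*}
\mathcal C=\sum_l\ad_{H_l}^T\ad_{H_l},\qquad\text{that is,}\qquad\mathcal C(\rho)=\{\Theta,\rho\}-2\sum_lH_l\rho H_l .
\end{equation*}
We have $\Tr\Theta=b$ and $0\le\Theta\le R_\id\le N\id$. Hence $\|\{\Theta,\cdot\}\|_{\HS}^2=2N\Tr\Theta^2+2b^2\le b(2N^2+2b)$. The map $\rho\mapsto\sum_lH_l\rho H_l$ has Hilbert--Schmidt norm $\sqrt b$. Therefore
\begin{equation*}
1.8Nb\le\Tr(Q\mathcal C)\le\sqrt{rb}\,\big(\sqrt{2N^2+2b}+2\big),\qquad\text{so}\qquad b\le\frac{2+2b/N^2+o(1)}{3.24}\,r .
\end{equation*}
Inserting $b\le N^2$ gives $b\le1.3r\le0.13N^2$. Inserting this in turn gives $b\le3r/4$.\done

\subsection{Small singular values and justification of the model}

Fix $B$ and write $M=M_K+B$. Let $s_1(z)\le s_2(z)\le\cdots$ be the singular values of $M-z$. For $|z|\le N$ we always have $\|M-z\|\le n^2$.

For a single $z$ and independent entries, bounds on $s_j$ with an exponent of order $j^2$ go back to Refs.~\cite{Szarek,Nguyen}. The next lemma gains a factor $k$ in the exponent from $k$ values of $z$. Its last step is a variant of the volume estimates for tubes around algebraic varieties \cite{Wongkew,Lotz}.

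\stat{Lemma 7.} \emph{There is an absolute constant $c_0\ge1$ with the following property. Let $j,k\ge1$ and $2jk\le n/10$. Let $z_1,\dots,z_k$ have modulus at most $N$, and suppose that the $2k$ points $z_i,\bar z_i$ are pairwise at least $n^{-2}$ apart. Then for all $\tau>0$,}
\begin{equation*}
\PP\big[s_j(z_i)\le\tau\text{ for }i=1,\dots,k\big]\le(n^{c_0k}\tau)^{kj^2/2}.
\end{equation*}

\pf We may assume $\tau<n^{-c_0k}$. All implied constants below are absolute, and $c_0$ is chosen larger than them. The space $\cE^\perp$ contains invertible traceless symmetric matrices. By Lemma 5, $\det(M-z_i)$ is therefore a nonzero polynomial on the hyperplane $\Tr K=N$. So it suffices to consider points $K$ of the event at which all $M-z_i$ are invertible.

\emph{Step 1: equations.} For each $i$ choose a submatrix $X_{11}$ of $X=M-z_i$, of order $n-j$, with the largest $|\det|$. After permuting rows and columns, put
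\begin{equation*}
\Sigma_i=X_{22}-X_{21}X_{11}^{-1}X_{12},\qquad
V_i=\begin{pmatrix}-X_{11}^{-1}X_{12}\\\id\end{pmatrix},\qquad
U_i=\begin{pmatrix}-X_{21}X_{11}^{-1}&\id\end{pmatrix},\qquad
\iota_i=\begin{pmatrix}0\\\id\end{pmatrix},
\end{equation*}
and then undo the permutations. We have
\begin{equation*}
(M-z_i)V_i=\iota_i\Sigma_i,\qquad U_i\iota_i=\id,\qquad\|V_ix\|\ge\|x\|,\qquad d\Sigma_i=U_i\,dM\,V_i .
\end{equation*}
The entries of $\Sigma_i$ have modulus at most $n\tau$, by the maximal volume argument of Ref.~\cite{GT}. Indeed, a nonzero entry is $y=\pm\det\hat X/\det X_{11}$, where $\hat X$ borders $X_{11}$ by one row and one column. By maximality, all entries of $\hat X^{-1}$ are at most $1/|y|$ in modulus. Hence $|y|\le n\,s_{\min}(\hat X)\le n\,s_j(z_i)$.

\emph{Step 2: the approximate kernels are independent.} List the points $z_i,\bar z_i$ as $\zeta_1,\dots,\zeta_{2k}$ and the matrices $V_i,\overline V_i$ as $V_1,\dots,V_{2k}$. Since $M$ is real, $\|(M-\zeta_b)V_b\|\le n^2\tau$ for every $b$. Let $p_a(x)=\prod_{b\ne a}(x-\zeta_b)/(\zeta_a-\zeta_b)$. Each factor has norm at most $n^4$ at $x=M$ and at every $x=\zeta_b$. Telescoping gives
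\begin{equation*}
\|p_a(M)\|\le n^{8k},\qquad\|p_a(M)V_b-\delta_{ab}V_b\|\le n^{O(k)}\tau .
\end{equation*}
For $\mathbf V=(V_1,\dots,V_{2k})$ and $x=(x_1,\dots,x_{2k})$ it follows that $\|x_a\|\le\|V_ax_a\|\le n^{8k}\|\mathbf Vx\|+n^{O(k)}\tau\|x\|$. Hence $\|\mathbf Vx\|\ge n^{-O(k)}\|x\|$.

\emph{Step 3: a large Jacobian.} The range of $\mathbf V$ is invariant under conjugation, so the projection $Q$ onto it is real. Its rank is $2kj$. Given $T=(T_1,\dots,T_k)\in(\mathbb C^{j\times j})^k$, define $E$ by $EV_i=\iota_iT_i$, $E\overline V_i=\iota_i\overline T_i$ and $E=EQ$. Then $E$ is real, it is real-linear in $T$, and
\begin{equation*}
U_iEV_i=T_i,\qquad\|E\|_{\HS}\le n^{O(k)}\|T\|_{\HS}.
\end{equation*}
Lemma 6 applies to $E$ for all $T$ in a real subspace of dimension at least $2kj^2-\frac32kj\ge\frac12kj^2$. For such $T$, Lemma 5 turns $E'$ into a traceless variation of $K$, of norm at most $n^{O(k)}\|T\|_{\HS}$, for which $dM=E'$ and $d\Sigma_i=T_i$.

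Put $q=\lceil kj^2/2\rceil$. We have shown that the differential of $K\mapsto(\Sigma_1,\dots,\Sigma_k)\in\mathbb R^{2kj^2}$ has $q$ singular values at least $n^{-O(k)}$. Fix orthonormal coordinates on the hyperplane. The differential has at most $n^{4q}$ minors of order $q$. By the Cauchy--Binet formula, one of them has modulus at least $n^{-O(kq)}$.

\emph{Step 4: volume.} Tile the hyperplane by coordinate cubes of side $n^{-4}$. The body $\cK_N$ contains the ball of radius $1/N$ about $(N/n)\id$. So the cubes that meet it lie in its dilate by the factor $1+Nn^{-3}$, whose volume is at most twice that of $\cK_N$. It suffices to bound the fraction of one cube that the event occupies.

There are at most $n^{2jk}n^{4q}\le n^{8q}$ choices of the submatrices in Step 1 and the minor in Step 3. Fix them, and fix all coordinates except the $q$ that occur in the minor. The $q$ selected components define a rational map $f$ of $q$ real variables, whose numerators and denominators have degree at most $2n$. The corresponding part of the event lies in the set $\mathcal U$ where the denominators do not vanish, $f\in[-n\tau,n\tau]^q$, and $|\det df|\ge n^{-O(kq)}$. Solutions of $f=y$ in $\mathcal U$ are nondegenerate, so by B\'ezout's theorem there are at most $(2n)^q$ of them. The area formula gives
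\begin{equation*}
|\mathcal U|\le n^{O(kq)}(2n)^q(2n\tau)^q .
\end{equation*}
Divide by the volume $n^{-4q}$ of the slice of the cube, average over the other coordinates, and sum over the choices. The probability is at most $(n^{O(k)}\tau)^q$.\done

\noindent\textit{Proof of the Proposition.} Fix a disc $\mathcal D$ centered at zero that contains the supports of the finitely many $\varphi_l$ needed to determine $d$ to within $\eps/2$. Use (\ref{girko}) with $T=L^{1/2}$ for $M$ and for $\bc+A_K+B$. On the event (\ref{uniform}), the range $\eta\ge L^{-4}$ contributes $O(L^{-1/2})$ to the difference. Since $\hat g\le1$, it remains to show that $\int_{\mathcal D}h\,d^2z=o(1)$ with the required probability, where
\begin{equation*}
h(z)=\int_0^{L^{-4}}g(M-z,\eta)\,d\eta=\frac1{2n}\sum_{j=1}^n\log\Big(1+\frac{L^{-8}}{s_j(z)^2}\Big).
\end{equation*}

Let $j>4n/L^4$ and $\eta=j/(4n)$. If $s_j(z)\le\eta$, then $g(M-z,\eta)\ge2$, which contradicts (\ref{uniform}). So $s_j(z)>j/(4n)$, and these $j$ contribute $O(L^{-4})$ to $h$.

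For $j\le4n/L^4$ take
\begin{equation*}
\tau_j=\exp\Big(-\frac n{jL^2}\Big),\qquad k=\Big\lfloor\frac n{4c_0jL^3}\Big\rfloor .
\end{equation*}
Then $k\ge1$, $2jk\le n/10$ and $n^{c_0k}\le\tau_j^{-1/2}$. The bound of Lemma 7 is at most $\tau_j^{kj^2/4}\le e^{-n^2/(32c_0L^5)}$. Let $\mathcal B_j$ be the set of $z\in\mathcal D$ with $\operatorname{Im}z\ge n^{-2}$ and $s_j(z)\le\tau_j$. Suppose its area is at least $n^{-2}$. Choosing points one at a time, we see that the $n^{-2}$-separated $k$-tuples in $\mathcal B_j^k$ have measure at least $(2n^2)^{-k}$. By Fubini's theorem and Markov's inequality,
\begin{equation*}
\PP\big[\,|\mathcal B_j|\ge n^{-2}\big]\le(2n^2|\mathcal D|)^ke^{-n^2/(32c_0L^5)}=e^{-\Omega(n^2/L^5)}.
\end{equation*}
Exclude these events for all $j\le4n/L^4$, and recall that $s_j(\bar z)=s_j(z)$. Then outside a subset of $\mathcal D$ of area $O(1/n)$,
\begin{equation*}
h(z)\le\sum_{j\le n}\frac1{jL^2}+O(L^{-4})=O(1/L).
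\end{equation*}
Everywhere in $\mathcal D$ we have $0\le h(z)\le O(L)+\int\log_+(1/|z-w|)\,d\Br(M)(w)$. So $h$ has norm $O(L)$ in $L^2(\mathcal D)$, and the exceptional subset contributes $O(L/\sqrt n)$ to the integral. The total probability excluded is $e^{-\Omega(n^2/L^{22})}\le e^{-N^4/L^{23}}$.\done

Combining the Proposition with Lemmas 1 and 2 and with (\ref{tracenorm}), we obtain for each $\eps>0$
\begin{equation}\label{equiv}
\PP\big[d(\mu_K,\Lambda(\nu_K))>\eps\big]\le e^{-\Omega(N^3)},
\end{equation}
where $\nu_K$ is the eigenvalue distribution of $C_K$.

\subsection{Deviations of the Hermitian term}

We use the following theorem of Jiang and Li \cite[Theorem 4]{JL}. Let $\Xi$ be a $p\times N$ matrix of independent complex Gaussians of variance $1/p$, with $p/N^2\to\infty$. Then the eigenvalue distribution of $\frac12\sqrt{p/N}\,(\Xi^\dagger\Xi-\id)$ satisfies a large deviation principle in the weak topology with speed $N^2$. The rate is given by the formula for $I_0$ without the condition on the mean. This is the good rate function of Ref.~\cite{BAG}, and it vanishes only at the semicircle on $[-1,1]$.

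\stat{Lemma 8.} \emph{The measures $\nu_K$ satisfy a large deviation principle in the metric $\cW$ with speed $N^2$ and good rate function $I_0$.}

\pf With $Y_a$ as in Lemma 3, we have $R_W=\sum_aY_a^\dagger Y_a$ and $R_K=R_W/\tr R_W$. Restore the traces by putting $\tilde Y_a=Y_a+y_aF_0$, where the $y_a$ are new independent complex Gaussians of variance $1/n$. Stacking the $\tilde Y_a/\sqrt N$ gives a matrix $\Xi$ as above with $p=nN$. Let $\tilde C=\frac12\sqrt n\,(\Xi^\dagger\Xi-\id)$.

The function $\||\Xi|-\id\|_{\HS}$ is the distance from $\Xi$ to the isometries, so it is $1$-Lipschitz. Its mean is at most $(\EE\|\Xi^\dagger\Xi-\id\|_{\HS}^2)^{1/2}=N/\sqrt p$. When it is at most one, $\|\Xi^\dagger\Xi-\id\|_{\HS}$ is at most three times as large. Hence
\begin{equation}\label{tight}
\PP\big[\|\tilde C\|_2>2+2t\big]\le e^{-t^2N^2},\qquad0\le t\le N^{1/4}.
\end{equation}
Sets of measures with bounded second moment are $\cW$-compact. So (\ref{tight}) is exponential tightness, and it lifts the principle for $\tilde C$ to $\cW$ \cite[Corollary 4.2.6]{DZ}.

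Next,
\begin{equation*}
N\Xi^\dagger\Xi-R_W=N^{-1/2}\sum_a(\bar y_aY_a+y_aY_a^\dagger)+\frac{|y|^2}N\id .
\end{equation*}
Here $\|\sum_a\bar y_aY_a\|_{\HS}=|y||y'|$, where $y'=G\bar y/|y|$ has the same law as $y$. So the right side has $\|\cdot\|_2$-norm at most $(2|y||y'|+|y|^2)/N$. Also $\PP[|y|^2>\sqrt N]\le2^ne^{-n\sqrt N/2}$. Thus, outside an event of probability $e^{-\Omega(N^{5/2})}$, we have $\|\tilde C\|_2=O(N^{1/4})$ and $\|R_W-N\id-2\tilde C\|_2=o(1)$. On this event
\begin{equation*}
C_K=\frac N{2\tr R_W}(R_W-\tr R_W)=\tilde C-\tr\tilde C+o(1)
\end{equation*}
in the norm $\|\cdot\|_2$. Centering a measure is $\cW$-continuous, and the centered translate has the least rate. The contraction principle and exponential equivalence \cite[Theorems 4.2.1 and 4.2.13]{DZ} finish the proof.\done

\subsection{Construction of exceptional Lindblad operators}

\stat{Lemma 9.} \emph{Let $\sigma=(m,S,C)$ be a seed, and let $0<\lambda_N\le1-\theta(\sigma)/N$ with $\lambda_N\to\lambda>0$. For every $\eps>0$ and all large $N$,}
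\begin{equation*}
v_N\big(\Br(\lambda\bc+A_\sigma),\eps\big)\ge\lambda_N^{N^4}e^{-O(N^2)},
\end{equation*}
\emph{where the implied constant depends on $\sigma$, $\lambda$ and $\eps$.}

\pf Replace each jump operator $V$ of the seed by $(V\otimes\id_{\lfloor N/m\rfloor})\oplus0$. This gives a Kossakowski matrix $S_N\ge0$ on $N$ levels with $\theta_N=\Tr S_N/N\le\theta(\sigma)$. Extend $C$ in the same way. Fix a small $\delta>0$, and add to the extension a multiple of a projection of rank $\lceil\delta N\rceil$ to obtain a traceless $C_N$. The norm of $A_N=\Phi_{S_N}-\{C_N,\cdot\}$ is bounded in $N$. Up to relative rank $O(\delta)$, $A_N$ is a direct sum of copies of $A_\sigma$.

Put $\kappa=N-\lambda_NN-\theta_N\ge0$ and consider the map
\begin{equation}\label{plant}
K'\mapsto K=\lambda_NK'+\frac{S_N}N+\frac\kappa n\id .
\end{equation}
It sends $\cK_N$ into itself and multiplies volumes by $\lambda_N^{n^2-1}\ge\lambda_N^{N^4}$. By (\ref{basic}),
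\begin{equation*}
M_K=\lambda_N(M_{K'}+B),\qquad\lambda_NB=(\cL_{S_N})_\circ+\theta_N-\kappa/n ,
\end{equation*}
and $\|B\|$ is bounded. Define $C^*$ by $\lambda_NC^*=C_N-\frac12(R_{S_N}-\theta_N\id)$. It is traceless, and $\|C^*\|\le\varrho$ for some $\varrho$ independent of $N$. Then
\begin{equation}\label{match}
A_{K'}+B=\big(A_N/\lambda_N+\Phi_{S_{K'}}-\{C_{K'}-C^*,\cdot\}\big)_\circ+O(1/N).
\end{equation}

We claim that $\PP[\|C_{K'}-C^*\|_1<\delta]\ge e^{-O(N^2)}$. The centered measures on $[-\varrho,\varrho]$ form a $\cW$-compact set. Cover it by finitely many open balls of radius $\delta/4$ with centers in the set. Each ball contains a centered measure with a bounded, compactly supported density, so by Lemma 8 it has probability at least $e^{-O(N^2)}$. With at least this probability, $\nu_{K'}$ is within $\delta/2$ of the eigenvalue distribution of $C^*$. Matching the ordered eigenvalues then gives a unitary $U$ with $\|C_{K'}-UC^*U^\dagger\|_1<\delta/2$. The group $U(N)$ has a $\delta/(4\varrho)$-net of size $e^{O(N^2)}$ in operator norm, and the law of $C_{K'}$ is invariant under conjugation. The claim follows.

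Remove from this event the points where $\Tr S_{K'}>\delta N$, and those where $d(\Br(M_{K'}+B),\beta(A_{K'}+B))>\delta$. By Lemma 2 and the Proposition they have probability at most $e^{-\Omega(N^3)}$, so a set of probability at least $e^{-O(N^2)}$ remains. On it, (\ref{match}), (\ref{tracenorm}) and Lemma 1 show that $\Br(M_K/\lambda_N)$ is as close to $\beta(A_\sigma/\lambda)$ as we wish, provided $\delta$ is small. Dilating by $\lambda_N$ and applying (\ref{plant}) proves the lemma.\done

\stat{Lemma 10.} \emph{The measures $\beta(A_\sigma)$, with $\sigma$ a seed, are dense in $\cS_3$.}

\pf They belong to $\cS_3$ because $A_\sigma$ is real. Conversely, let $A$ be a real matrix. Work on $m$ levels with $m$ large, and put $n'=m^2-1$. Let $E_0=\mathcal O(A\oplus\dots\oplus A\oplus0)\mathcal O^T$ act on $\sH_0$, with as many copies of $A$ as fit and with $\mathcal O$ Haar orthogonal. The orthogonal group acts irreducibly on the antisymmetric matrices. These have dimension $n'(n'-1)/2$, and the $\ad_H$ span $n'$ dimensions. So the component of $E_0$ along the $\ad_H$ has mean square norm at most $2\|E_0\|_{\HS}^2/(n'-1)\le3\|A\|^2$.

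Fix $\mathcal O$ for which this bound holds, and subtract that component to obtain $E$. Then $\|E-E_0\|_2=O(1/m)$. By Lemma 5, $EP=\cL_{S_0}$ with $S_0$ Hermitian. Choose $t$ so large that $S=S_0+t\id\ge0$, and put $C=\frac12R_{S_0}-\frac t{2m}\id$. By (\ref{basic}), the seed $\sigma=(m,S,C)$ has
\begin{equation*}
A_\sigma(\rho)=EP(\rho)+t(\Tr\rho)\id .
\end{equation*}
The last term has rank one. By Lemma 1, $\beta(A_\sigma)\to\beta(A)$ as $m\to\infty$.\done

\subsection{Rate functions, volumes and examples}

\noindent\textit{Proof of Theorem 2.} Part (a) follows from Lemma 8, the continuity of $\Lambda$ and (\ref{equiv}), by contraction and exponential equivalence. A finite infimum in (\ref{I}) is attained, so $I$ vanishes only at $\lem$.

For (b), suppose that $d(\mu_K,\mu)<\eps$ and that the event in (\ref{prop}), with $B=0$, does not occur. For large $N$ the seed $\sigma=(N,S_K,C_K)$ then has $d(\beta(A_\sigma),\mu)<3\eps$. So $\Tr S_K\ge NJ_{3\eps}(\mu)$, and Lemma 2 bounds the probability. In the other direction, apply Lemma 9 with $\lambda_N=1-\theta(\sigma)/N$ to any seed with $d(\beta(A_\sigma),\mu)<\eps$. Together these give
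\begin{equation}\label{cube}
-J_\eps(\mu)\le\liminf_{N\to\infty}N^{-3}\log v_N(\mu,\eps)\le\limsup_{N\to\infty}N^{-3}\log v_N(\mu,\eps)\le-J_{3\eps}(\mu).
\end{equation}
Seeds with $S=0$ show that $J=0$ on $\cS_2$. If $J(\mu)=0$, then by (\ref{tracenorm}) and Lemma 1 we can drop $\Phi_S$ from the approximating seeds, so $\mu\in\cS_2$.\done

\noindent\textit{Proof of Theorem 1.} For $\mu\in\cS_2$, the upper bound follows from Theorem 2(a). The lower bound is Lemma 9 with $S=0$ and $\lambda_N=1$.

For $\mu\in\cS_3\setminus\cS_2$, we have $J_{3\eps}(\mu)>0$ when $\eps$ is small, and $J_\eps(\mu)<\infty$ by Lemma 10. Now use (\ref{cube}).

For $\mu\notin\cS_3$ and $2\eps<d(\mu,\cS_3)$, the upper bound is (\ref{prop}). For the lower bound, approximate $\mu$ by $\Br(A)$ with $A$ a real normal matrix. As $\lambda\to0$, the measure $\Br(\lambda\bc+A)$ tends to $\Br(A)$. Indeed, it is supported within $2\lambda$ of the finite spectrum of $A$, and away from that spectrum its logarithmic potential converges to that of $\Br(A)$. Fix a small $\lambda\in(0,1)$. Approximate $\beta(A/\lambda)$ by Lemma 10, multiply the matrices $S$ and $C$ of the seed by $\lambda$, and apply Lemma 9 with $\lambda_N=\lambda$.\done

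\noindent\textit{Proof of the Corollary.} Every event $\mathcal A$ satisfies the entropy inequality
\begin{equation*}
\QQ_N(\mathcal A)\le\frac{D_N+\log2}{\log(1/\PP_N(\mathcal A))}.
\end{equation*}
The three limits follow from Theorem 2(a), from (\ref{equiv}) and from (\ref{prop}). By Gaussian concentration, a fixed deviation of a Lipschitz statistic of the singular value distribution of $G$ has probability at most $e^{-\Omega(n^2)}$. The same is true of a fixed deviation of $\chi$. This gives the Marchenko--Pastur law when $D_N=o(N^4)$.

For the converse, condition $\PP_N$ on $d(\mu_K,\mu)<\eps_N$, so that $D_N=-\log v_N(\mu,\eps_N)$. If $\eps_N\to0$ slowly enough, Theorems 1 and 2 give the stated entropies. The conditioned measure is absolutely continuous, so $K$ has full rank. It is invariant under changes of basis because $\PP_N$ and $\mu_K$ are.\done

\noindent\textit{The examples.} The unit disc is $\Lambda(\delta_0)$. A smaller disc has density above $1/\pi$, and a measure on the real axis has no planar density, so neither lies in $\cS_3$.

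A disc of radius $\varrho>1$ is $\beta(\sqrt{\varrho^2-1}\,\bc')$ for a second circular element $\bc'$. Real Ginibre matrices converge to $\bc'$ in $*$-distribution, so (\ref{girko}) and (\ref{dyson}) place this disc in $\cS_3$. The turned lemon is $\beta(ix)$, where the law of $x$ is the classical convolution of two semicircles. This law is symmetric, so $ix$ is a limit of real antisymmetric matrices, and the turned lemon lies in $\cS_3$ too. Its support contains $[-2i,2i]$. Both measures leave the strip $|\operatorname{Im}z|\le1$, so neither lies in $\cS_2$.

For the three-level seed, $\theta=t$, and $A_\sigma$ is normal with eigenvalues $t,t\omega,t\omega^2$ of equal multiplicity. So $\beta(A_\sigma)$ is invariant under multiplication by $\omega$ and is supported within distance $\|\bc\|=2$ of these points. For $t\ge4$ it leaves the strip, and hence $J>0$.

Finally, the right side of (\ref{semi}) is $I_0(\nu_\varrho)$. The second moment $\int z^2\,d\Lambda(\nu_\varrho)=\varrho^2/2$ shows that $\Lambda(\nu_\varrho)\ne\lem$ for $\varrho\ne1$.

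\end{document}
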